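\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\usepackage[ruled]{algorithm2e}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\lap}{\mathrm{Lap}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\xhdr}[1]{\vspace{2mm}\noindent{\bf #1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Secret Space Bounds for Differentially Private\\ Continual Release of High Frequency Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
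Epasto, Mao, Mu\~noz Medina, Mirrokni, Vassilvitskii and Zhong showed that the $\ell_p$ frequency moment of a stream can be released continually under differential privacy, with a $1+\eta$ approximation factor, polylogarithmic additive error and $\tilde O(\max(1,n^{1-2/p}))$ space, where $n$ is the universe size. Classical lower bounds show that this much space is needed. They do not show that it must be kept secret. We let the algorithm write an unlimited public record and reread it for free, require the whole record to be (statistically) $(\varepsilon,\delta)$-differentially private, and charge only for the $s$ bits that stay hidden. Without privacy, no such bits are needed.

For fixed $p>2$, stream length $T\ge n$, $\varepsilon\le 1$ and $\delta\le 1/\sqrt T$, we prove that $\Omega(n^{1-2/p})$ secret bits are necessary, even for factor $2$ and additive error $cn$, where $c=c(p)>0$. We also determine what fewer bits can achieve. For constant $\eta,\varepsilon\in(0,1]$ and $\poly\log(T)\le s\le cn^{1-2/p}$, the optimal additive error is
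\[
\min\left\{(T/s)^{p/2},\ n^{p-1}/s^{p}\right\}
\]
up to polylogarithmic factors. The error thus decreases polynomially until it is about $n$, and a further polylogarithmic factor of secret space makes it polylogarithmic. Our bounds also match in their dependence on $\eta$ for $\eta\ge n^{-1/p}$, and they extend to sliding windows.
\end{abstract}

\section{Introduction}

Differential privacy (DP) protects the outputs of a computation and assumes that its working memory is hidden. Under continual release~\cite{DNPR10,CSS11} this assumption must hold for as long as the stream lasts. It is therefore natural to ask how much hidden memory a statistic requires.

For frequency moments~\cite{AMS96}, Epasto et al.~\cite{EMM23} gave a continual release algorithm with a $1+\eta$ approximation factor and polylogarithmic additive error. For constant $\eta$ and $\varepsilon$, its space is polylogarithmic when $p\le2$ and $\tilde O(n^{1-2/p})$ when $p>2$. They observed that this is nearly optimal, because non-private algorithms need $\Omega(n^{1-2/p})$ bits~\cite{BJKS04,CKS03}.

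That lower bound charges all bits alike, but a private algorithm handles two kinds of information. The algorithm of~\cite{EMM23} routes the stream to many private counters and post-processes their noisy values. The noisy values can be published and stored anywhere. Only the state that produces them needs protection. This suggests a way to improve the result: keep a few counters at a time, publish them, start new ones, and compute the moment from the accumulated releases.

We determine how far any such approach can go. For the accuracy guarantee of~\cite{EMM23} it saves at most a polylogarithmic factor. When a larger additive error is acceptable it helps, and we find the optimal trade-off.

\xhdr{Motivating example: a small trusted component.}
Consider a monitoring service in which raw events are seen only by a trusted device with little memory. The device has access to a large log that anyone may inspect. The operator wants a privacy guarantee that covers the log and does not rest on cryptographic assumptions. A device with no memory is limited to local differential privacy, and a device with enough memory is an ordinary trusted curator. Our results give the accuracy available between these cases.

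\subsection{Computational Model}

The input is a stream $a_1,\dots,a_T$ with entries in $\cU\cup\{\perp\}$, where $|\cU|=n$ and $\perp$ is an empty entry. An algorithm with \emph{$s$ secret bits} has two kinds of storage.
\begin{itemize}
\item \textbf{Public record.} This is a sequence of messages $\Pi_0,\Pi_1,\dots$ of unlimited length. The answer at timestamp $t$ is part of $\Pi_t$. The entire record must be differentially private.
\item \textbf{Secret state.} This is a string $M_t\in\{0,1\}^s$ that is never shown to the observer.
\end{itemize}
The pair $(\Pi_0,M_0)$ is drawn before the stream starts. At timestamp $t$, the algorithm computes $(\Pi_t,M_t)$ from $(t,\Pi_{<t},M_{t-1},a_t)$, using fresh coins and unlimited time and scratch space. Everything else is then erased. In particular, coins that must be both remembered and hidden count towards $s$. An ordinary private streaming algorithm with $s$ bits of memory is a special case.

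In the \emph{streaming model} the answer at timestamp $t$ concerns $\cS=(a_1,\dots,a_t)$. In the \emph{sliding window model} it concerns the last $W$ entries. We work in the streaming model until Section~\ref{sec:window}.

\subsection{Our Results and Comparison to Prior Work}

We write $\|\cS\|_p^p$ for the $\ell_p$ frequency moment. An $(\alpha,\gamma)$-approximation has multiplicative factor $\alpha$ and additive error $\gamma$. The exponent $p\ge2$ is a fixed real number, $c>0$ is a small constant depending on $p$, and
\begin{equation}\label{eq:Delta}
\bar n=\min(n,T),\qquad \Delta=\min\left\{\sqrt{\frac Ts},\ \frac{n^{1-1/p}}{\eta s}\right\}.
\end{equation}

\subsubsection{Bounds in the Streaming Model}

\xhdr{A lower bound for frequency moments.}
Our main result places no limit on the size of the record.

\begin{theorem}[Lower bound, informal version of Theorem~\ref{thm:lower}]\label{thm:intro_lower}
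Let $\varepsilon\le1$, $\delta\le1/\sqrt T$ and $\eta\in[\bar n^{-1/p},1]$. Suppose an $(\varepsilon,\delta)$-DP algorithm with $1\le s\le c\,\bar n^{1-2/p}/\eta^2$ secret bits outputs a $(1+\eta,\gamma)$-approximation to $\|\cS\|_p^p$ at timestamp $T$ with probability at least $2/3$. Then
\[
\gamma\ >\ c\,\eta^{1-p}\Delta^p\ \ge\ c\,\eta\,\bar n .
\]
\end{theorem}

For $p>2$, $T\ge n$ and constant $\eta,\varepsilon$, the algorithm of~\cite{EMM23} is therefore optimal up to polylogarithmic factors even if only secret bits are counted. The classical bound~\cite{BJKS04,CKS03} says nothing here, since a non-private algorithm can copy the stream to the record. Theorem~\ref{thm:intro_lower} obtains the same order $n^{1-2/p}$ from the privacy constraint, with no logarithmic loss.

\xhdr{Heavy hitters.}
The same conclusion holds for the heavy hitters primitive of~\cite{EMM23}.

\begin{theorem}[Heavy hitters, informal version of Theorem~\ref{thm:hh}]
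Let $p>2$, $\varepsilon\le1$ and $\delta\le1/\sqrt T$. An $(\varepsilon,\delta)$-DP algorithm that reports all $\ell_p$ heavy hitters of frequency at least $c\,\bar n^{1/p}$, and estimates the frequency of each reported element within a factor $1\pm\frac12$, needs $\Omega(\bar n^{1-2/p})$ secret bits.
\end{theorem}

\xhdr{A matching algorithm.}
The upper bound is simplest to state for the norm, where it has no multiplicative error.

\begin{theorem}[Upper bound, informal version of Theorem~\ref{thm:upper}]
For $\varepsilon\in(0,1]$ and $s\ge\poly(\log(nT)/\varepsilon)$, there is an $\varepsilon$-DP algorithm with $s$ secret bits that, with probability at least $0.9$, estimates $\|\cS\|_p$ at all timestamps with additive error
$\big(1+\sqrt{\|\cS\|_1/s}\,\big)\cdot\poly(\log(nT)/\varepsilon)$.
\end{theorem}

\begin{theorem}[Trade-off, informal version of Corollary~\ref{cor:tradeoff}]
Let $\varepsilon\in(0,1]$ and $\eta\in[\bar n^{-1/p},1]$. There is $Q=\poly(\log(nT)/\varepsilon)$ such that the best additive error for $\varepsilon$-DP continual release of $\|\cS\|_p^p$, with factor $1+\eta$ and $s$ secret bits, is
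\begin{enumerate}
\item $\eta^{1-p}\Delta^p$ up to a factor $Q^p$, if $Q\le s\le c\,\bar n^{1-2/p}/\eta^2$;
\item at most $\eta^{1-p}Q^p$, if $s\ge Q\,\bar n^{1-2/p}/\eta^2$.
\end{enumerate}
\end{theorem}

For example, take $p=4$, $T=n^2$ and constant $\eta,\varepsilon$. The optimal error is $\tilde\Theta(n^3/s^4)$ until $s$ is about $\sqrt n$. It then falls from about $n$ to $\poly\log n$. Below this threshold the record is useful. Repeating each entry of the classical hard instance $\Theta(T/n)$ times shows that $o(n^{1-2/p})$ bits of \emph{total} memory force additive error $\Omega(T^p/n^{p-1})$. With a record, the error grows only polylogarithmically in $T$ once $T\ge n^2$.

\xhdr{Scope.}
We do not determine the polylogarithmic factors or the exact dependence on $\varepsilon$. We prove nothing for $p<2$, where the total space in~\cite{EMM23} is already polylogarithmic for constant $\eta,\varepsilon$. As in~\cite{EMM23}, privacy is statistical. Against a computationally bounded observer, an algorithm could keep only a key and store its state encrypted in the record.

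\subsubsection{Bounds in the Sliding Window Model}
The four results hold for windows of length $W\le T$, with $W$ in place of $T$ outside the logarithms (Corollary~\ref{cor:window}).

\subsection{Our Techniques}

\xhdr{Why the classical argument fails.}
The usual proof divides the stream among $k\approx n^{1/p}$ players and asks whether some element is held by all of them. A private record solves this problem. Each player publishes a noisy histogram, and the common element contributes $k$ against noise of order $\sqrt k$. We must therefore show that a small secret state cannot even produce a good noisy histogram of a long block. Simply revealing the state at every step does not work. The state can hold the latest input, and a single secret bit can change the meaning of many public messages.

\xhdr{Posterior histograms.}
We run the algorithm on a uniform stream. For each interval we consider the posterior mean of its histogram, given the record and the secret states at the two endpoints. The posteriors of adjacent intervals are martingale differences, so their squared norms add. On short intervals these norms can be huge, because the state may remember inputs exactly. We use a potential that is quadratic up to a threshold proportional to the interval length, and linear above it. When two intervals are merged, the potential grows only through the posterior mass above the old threshold. We call this mass the \emph{overflow}.

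\xhdr{Charging overflow to secret bits.}
Apart from an error of $\delta$, a private record raises the posterior probability of an input value by at most $e^\varepsilon$. Overflow must therefore be paid for with information in the endpoint states. Charging $s$ bits at every scale would lose a logarithm. We avoid this by cutting each interval into pieces that shrink towards its endpoints, so that the information costs telescope across scales. As a result, an element planted $k\ll\sqrt{m/s}$ times among $m$ uniform entries cannot be detected, even when its name is disclosed afterwards.

\xhdr{Estimation from short buffers.}
For each sampling rate, our algorithm buffers about $s$ events and publishes noisy histograms of dyadic time intervals. The estimator covers the stream by intervals whose events fit in the buffer. It applies a Taylor estimator to each element at the highest sampling rate where that element stands out from the noise. The bias is a known function of the frequency and is negligible except at low frequencies. We cancel it there with low frequency counters.

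\subsection{Related Work}

After~\cite{EMM23}, Gogate, Tomashevsky and Zhou~\cite{GTZ26} gave a black-box route to private continual release of monotone statistics. Aamand, Chen and Silwal~\cite{ACS26} and Cohen, Gribelyuk, Manurangsi and Stemmer~\cite{CGMS26} treated moments in turnstile streams. These works measure total space. Space lower bounds caused by privacy were proved by Dinur, Stemmer, Woodruff and Zhou~\cite{DSWZ23} under cryptographic assumptions, and by Epasto, Lyu and Manurangsi~\cite{ELM26} for user-level privacy. Our bound is unconditional, concerns event-level privacy, and allows an unlimited record.

With no secret state, our model is the sequentially interactive local model, where error $\sqrt m$ for frequency estimation from $m$ inputs is well known~\cite{DJW13,BS15}. Pan-privacy~\cite{DNPRY10,MMNW11} exposes the whole state at a limited number of times. Amin, Joseph and Mao~\cite{AJM20} related repeated exposure to the local model. In our setting one part of the storage is always exposed and the other never is.

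Our hard distribution is a version of the needle problem~\cite{AMOP08,LZ23,BGLWWZ24}, which has been analyzed for algorithms with bounded total memory. The telescoping in Lemma~\ref{lem:info} is in the spirit of the information measure of Braverman, Garg and Woodruff~\cite{BGW20}. Treating privacy and short descriptions as two limits on information goes back to Dwork et al.~\cite{DFHPRR15}. Adding weight to one element to amplify a small gap is a device from lower bounds for high moments, e.g.~\cite{Gan12}. Our algorithm uses dyadic releases~\cite{DNPR10,CSS11}, the subsampling of Indyk and Woodruff~\cite{IW05}, Ganguly's Taylor estimator~\cite{Gan15}, and the low frequency counters of~\cite{EMM23}.

\section{Preliminaries}

\subsection{Notation}
Logarithms and entropies are in base $2$, and $[N]=\{1,\dots,N\}$. An interval $(u,v]$ is a set of consecutive integers. We write $x_+=\max(x,0)$. The frequency of $a$ in $\cS$ is $f_a$, and $\|\cS\|_p^p=\sum_af_a^p$. A number $y$ is an $(\alpha,\gamma)$-approximation to $x$ if $x/\alpha-\gamma\le y\le\alpha x+\gamma$. We assume $n,T\ge2$ and $s\ge1$, and messages come from a countable set. Hidden constants are absolute in Section~\ref{sec:hide} and may depend on $p$ elsewhere. The degree of $\poly(\cdot)$ in the theorems is absolute. Entropy and mutual information are $\Ent$ and $\MI$.

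\subsection{Differential Privacy}
Two streams are \emph{neighbors} if they differ at no more than one timestamp.

\begin{definition}
An algorithm is $(\varepsilon,\delta)$-DP if, for all neighbors $\cS,\cS'$ and every set $\mathcal O$ of records,
$\Pr_{\cS}[\Pi_{\le T}\in\mathcal O]\le e^\varepsilon\Pr_{\cS'}[\Pi_{\le T}\in\mathcal O]+\delta$.
It is $\varepsilon$-DP if $\delta=0$.
\end{definition}

We write $\lap(b)$ for the distribution on $\mathbb Z$ with mass proportional to $e^{-|z|/b}$. Adding independent $\lap(b_i)$ noise to integer statistics $g_i$ is $\varepsilon$-DP whenever $\sum_i|g_i(\cS)-g_i(\cS')|/b_i\le\varepsilon$ for all neighbors.

\subsection{Probability Tools}

\begin{lemma}[Variational inequality, see~\cite{BLM13}]\label{lem:dv}
For distributions $\mu,\nu$ and a real function $\psi$ on a finite set, $\E_\mu\psi\le \mathrm{KL}(\mu\|\nu)+\log\E_\nu2^\psi$.
\end{lemma}

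\begin{lemma}[Efron--Stein, see~\cite{BLM13}]\label{lem:es}
Let $Z$ be a bounded function of independent variables, and let $Z^{(j)}$ be any bounded function of all but the $j$-th. Then $\Var(Z)\le\sum_j\E(Z-Z^{(j)})^2$.
\end{lemma}

\begin{lemma}\label{lem:tail}
A $\lap(b)$ variable exceeds $b\lambda$ in absolute value with probability at most $2e^{-\lambda}$. A sum of $q\ge\lambda$ independent copies exceeds $4b\sqrt{q\lambda}$ in absolute value with probability at most $2e^{-\lambda}$.
\end{lemma}
\begin{proof}
The first claim is a geometric sum. For $|\theta|\le1/(2b)$, the moment generating function is $\big(1-\sinh^2(\theta/2)/\sinh^2(1/(2b))\big)^{-1}\le(1-\theta^2b^2)^{-1}\le e^{2\theta^2b^2}$. Apply the Chernoff bound with $\theta=\sqrt{\lambda/q}/(2b)$.
\end{proof}

\section{Hiding a Frequent Element from a Small Secret State}\label{sec:hide}

This section shows that a private algorithm with few secret bits cannot detect a planted element. Section~\ref{sec:post} defines posterior histograms, Section~\ref{sec:overflow} bounds their overflow, and Section~\ref{sec:plant} derives the indistinguishability theorem.

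Fix an $(\varepsilon,\delta)$-DP algorithm with $\varepsilon\le1$ and $s$ secret bits. Fix $m\le T$ and $N\le n$, and regard $[N]$ as a subset of $\cU$. In the \emph{uniform experiment}, the first $m$ inputs $X_1,\dots,X_m$ are independent and uniform in $[N]$, and $\ba$ is a further independent uniform element. We abbreviate $\Pi=\Pi_{\le m}$. All expectations and entropies in this section refer to this experiment.

\subsection{Posterior Histograms}\label{sec:post}

For $I=(u,v]\subseteq(0,m]$ and $a\in[N]$, define
\[
D_I(a)=\sum_{j\in I}(N\cdot\mathbf 1_{X_j=a}-1),\qquad
\cF_I=\sigma(\Pi_{\le v},M_u,M_v),\qquad
G_I(a)=\E[D_I(a)\mid\cF_I].
\]
Thus $G_I(a)\ge-|I|$ and $\E G_I(a)=0$.

\begin{lemma}\label{lem:markov}
\begin{enumerate}
\item For each $z$, the variables $(X_{\le z},M_{\le z})$ and $(X_{>z},M_{\ge z})$ are independent given $(\Pi,M_z)$.
\item If $I=(u,v]$ and $\cF_I\subseteq\cF\subseteq\sigma(\Pi,M_{\le u},M_{\ge v})$, then $\E[D_I(a)\mid\cF]=G_I(a)$.
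\end{enumerate}
\end{lemma}
\begin{proof}
The execution after time $z$ is generated from $(\Pi_{\le z},M_z)$, fresh inputs and fresh coins. Given this pair, it is independent of the execution up to time $z$. Further conditioning on variables from either side preserves the independence. Conditioning on $\Pi_{>z}$ gives the first claim.

For the second, start with the largest $\sigma$-field. The case $z=v$ lets us discard $(\Pi_{>v},M_{>v})$, and the case $z=u$ lets us discard $M_{<u}$. Intermediate $\sigma$-fields follow from the tower property.
\end{proof}

\subsection{Bounding the Overflow}\label{sec:overflow}

Let $A=(x,y]$ have length $d$, a power of two, and put $u=x-d+1$ and $v=y+d-1$. We call $A$ \emph{guarded} if $u\ge0$ and $v\le m$. In that case define
\[
V_A=(M_{\le u},M_{\ge v}),\qquad \iota(A)=\MI(X_A;V_A\mid\Pi,X_{>v}).
\]
The next lemma is the only use of the bound on the secret state.

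\begin{lemma}[Information in the secret states]\label{lem:info}
The sum of $\iota(A)$ over all guarded intervals, of all lengths, is at most $4sm$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:markov}, the states $M_{<u}$ and $M_{>v}$ add no information about $X_A$ once $(\Pi,X_{>v},M_u,M_v)$ is known. Hence
\[
\iota(A)=\MI(X_A;M_u\mid\Pi,X_{>v})+\MI(X_A;M_v\mid\Pi,X_{>v},M_u).
\]

Let $g_u(z)=\Ent(M_u\mid\Pi,X_{>z})$. It is non-decreasing in $z$ and lies in $[0,s]$. The first term is at most $g_u(v)-g_u(x)$. Fix $u$ and vary $d$. The intervals $(x,v]=(u+d-1,u+3d-2]$ are disjoint for values of $d$ that differ by a factor of at least $4$. They therefore cover each point at most twice, and the first terms sum to at most $2s$ for this $u$.

For $z\le v$, let $g'_v(z)=\Ent(M_v\mid\Pi,X_{>v},M_z)\in[0,s]$. By Lemma~\ref{lem:markov}, this entropy is unchanged by also conditioning on $(X_{\le z},M_{\le z})$. So $g'_v$ is non-increasing, and $\Ent(M_v\mid\Pi,X_{>v},M_u,X_A)\ge g'_v(y)$. The second term is thus at most $g'_v(u)-g'_v(y)$. For fixed $v$, the intervals $(u,y]=(v-3d+2,v-d+1]$ also cover each point at most twice. The second terms sum to at most $2s$ for this $v$.

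There are at most $m$ values of $u$ and at most $m$ values of $v$.
\end{proof}

The following lemma is the only use of privacy.

\begin{lemma}[Predicting inputs]\label{lem:predict}
Let $A$ be guarded, let $q\ge0$, and let $\psi:[N]\to[0,q]$ be a random function determined by $(\Pi,V_A)$. Then
\[
\E\sum_{j\in A}\psi(X_j)\le\iota(A)+4|A|\cdot\E\big[2^{\psi(\ba)}-1\big]+\delta q|A|.
\]
\end{lemma}
\begin{proof}
For $j\in A=(x,y]$, let $C_j=(\Pi,X_{>v},X_{x+1},\dots,X_{j-1})$. The chain rule gives $\iota(A)=\sum_{j\in A}\MI(X_j;V_A\mid C_j)$.

Fix $j$ and let $\nu(a)=\Pr[X_j=a\mid C_j]$. Average the privacy inequality over the other inputs and over the replacement value of $X_j$. This gives $\Pr[C_j\in\mathcal O\mid X_j=a]\le e\Pr[C_j\in\mathcal O]+\delta$ for every $a$ and $\mathcal O$. Taking $\mathcal O=\{\nu(a)>e/N\}$ yields $\E(\nu(a)-e/N)_+\le\delta/N$. Define
\[
w(a)=\min\{1,\ e/(N\nu(a))\},
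\]
with $w(a)=1$ if $\nu(a)=0$. Then $\nu(a)w(a)\le e/N$, and $\E[1-w(X_j)]=\sum_a\E(\nu(a)-e/N)_+\le\delta$.

Condition on $(C_j,V_A)$, which fixes $\nu$, $w$ and $\psi$. Apply Lemma~\ref{lem:dv} to the conditional law of $X_j$, the reference law $\nu$ and the function $w\psi$. Taking expectations,
\[
\E[w(X_j)\psi(X_j)]\le\MI(X_j;V_A\mid C_j)+\E\log\sum_a\nu(a)2^{w(a)\psi(a)}.
\]
By convexity $2^{w\psi}\le1+w(2^\psi-1)$, so the last term is at most $e\log(e)\cdot\E[2^{\psi(\ba)}-1]$. Here $e\log e<4$. Removing $w$ from the left side costs at most $\delta q$. Sum over $j$.
\end{proof}

Fix a power of two $L\le m$. Let $\mathcal I$ be the family of all intervals in $(0,m]$ with length in $\{1,2,4,\dots,L\}$, at every position. Set $\kappa=1000$, and define the \emph{overflow} of $I$ as
\[
\omega_I=\E\,(G_I(\ba)-\kappa|I|)_+ .
\]

\begin{lemma}[Total overflow]\label{lem:overflow}
$\sum_{I\in\mathcal I}\omega_I\le32sm+2\delta Lm$.
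\end{lemma}
\begin{proof}
Let $B_I=\{a:G_I(a)>\kappa|I|\}$ and $\beta_I=\Pr[\ba\in B_I]$. Since $B_I$ is $\cF_I$-measurable,
\begin{equation}\label{eq:omega}
\omega_I=\frac1N\,\E\sum_{a\in B_I}(D_I(a)-\kappa|I|)=\E\sum_{j\in I}\mathbf 1_{X_j\in B_I}-(\kappa+1)|I|\beta_I .
\end{equation}

We cut each $I\in\mathcal I$ into \emph{pieces}. If $|I|\le2$, the pieces are singletons. Otherwise, cut the left half into lengths $1,1,2,4,\dots,|I|/4$ from left to right, and cut the right half as its mirror image. A piece $A$ has at least $|A|-1$ points of $I$ on each side. So $A$ is guarded, and $(\Pi,V_A)$ determines $B_I$. Each $I$ has at most four pieces of any length. By translation invariance, each $A$ is a piece of at most four intervals of any length.

Write $A\prec I$ if $A$ is a piece of $I$, and define
\[
\psi_A(a)=\frac18\sum_{I:A\prec I}\mathbf 1_{a\in B_I}.
\]
If the longest interval contributing to this sum has length $2^r|A|$, then $\psi_A(a)\le(r+1)/2$. Therefore
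\[
2^{\psi_A(a)}-1\le\sum_{I:A\prec I}\sqrt{2|I|/|A|}\cdot\mathbf 1_{a\in B_I}.
\]
Apply Lemma~\ref{lem:predict} to each $\psi_A$ with $q=\frac18|\{I:A\prec I\}|$. Sum over $A$, multiply by $8$ and use Lemma~\ref{lem:info}:
\[
\sum_{I\in\mathcal I}\E\sum_{j\in I}\mathbf 1_{X_j\in B_I}
\le32sm+32\sum_{I\in\mathcal I}\beta_I\sum_{A\prec I}\sqrt{2|I||A|}+\delta\sum_{I\in\mathcal I}|I|.
\]
We have $\sum_{A\prec I}\sqrt{2|I||A|}\le4\sqrt2\,|I|/(1-2^{-1/2})\le20|I|$ and $\sum_I|I|\le2Lm$. Since $32\cdot20\le\kappa+1$, the claim follows from~\eqref{eq:omega}.
\end{proof}

\subsection{Indistinguishability of the Planted Stream}\label{sec:plant}

For $\theta>0$, let $\Phi_\theta(x)=x^2$ if $x\le\theta$, and $\Phi_\theta(x)=2\theta x-\theta^2$ otherwise. This function is convex and non-negative, with derivative $2\min(x,\theta)$. We need two inequalities:
\begin{align}
\Phi_{\theta'}(x)&\le\Phi_\theta(x)+2(\theta'-\theta)(x-\theta)_+&&\text{for }\theta'\ge\theta,\label{eq:huber1}\\
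\Phi_\theta(x+y)&\le\Phi_\theta(x)+\Phi'_\theta(x)\,y+\Phi_{\theta+\ell}(y)&&\text{for }\ell\ge0,\ x\ge-\ell.\label{eq:huber2}
\end{align}
The first holds because $\partial_\theta\Phi_\theta(x)=2(x-\theta)_+$. For the second, integrate $\Phi_\theta'(x+z)-\Phi_\theta'(x)$ from $z=0$ to $z=y$. This difference lies in $[2z,0]$ for $z\le0$, and is at most $2\min(z,\theta+\ell)$ for $z\ge0$.

Define the \emph{potential} of $I$ as $\phi_I=\E\,\Phi_{\kappa|I|}(G_I(\ba))/|I|$.

\begin{lemma}[Total potential]\label{lem:potential}
$\sum_{I\in\mathcal I:|I|=L}\phi_I=O((s+\delta L)m)$.
\end{lemma}
\begin{proof}
We omit the argument $\ba$. If $|I|=1$, then $G_I\ge-1$ has mean zero, so $\phi_I\le2\kappa\,\E|G_I|\le4\kappa$.

Let $I=(u,v]$ have halves $I'=(u,z]$ and $I''=(z,v]$ of length $\ell$. Apply Lemma~\ref{lem:markov} to both halves with $\cF=\sigma(\Pi_{\le v},M_u,M_z,M_v)$. For every $a$ this gives $G_I(a)=\E[G_{I'}(a)+G_{I''}(a)\mid\cF_I]$. It also gives
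\[
\E[\Phi'_{2\kappa\ell}(G_{I'}(a))\,G_{I''}(a)]=\E[\Phi'_{2\kappa\ell}(G_{I'}(a))\,D_{I''}(a)]=0,
\]
because $G_{I'}(a)$ is determined by time $z$ and the later inputs are fresh. Jensen's inequality, followed by~\eqref{eq:huber2} and~\eqref{eq:huber1}, now yields
\[
2\ell\,\phi_I\le\E\,\Phi_{2\kappa\ell}(G_{I'})+\E\,\Phi_{(2\kappa+1)\ell}(G_{I''})
\le\ell(\phi_{I'}+\phi_{I''})+2(\kappa+1)\ell(\omega_{I'}+\omega_{I''}).
\]
Each interval of length $\ell$ is a half of at most two intervals of length $2\ell$. Hence
\[
\sum_{|I|=2\ell}\phi_I\le\sum_{|I|=\ell}\phi_I+2(\kappa+1)\sum_{|I|=\ell}\omega_I .
\]
Iterate from $\ell=1$ and apply Lemma~\ref{lem:overflow}.
\end{proof}

Given disjoint intervals $I_1,\dots,I_k\subseteq(0,m]$, the \emph{planted experiment} is as follows. Draw $\ba$ and $X_1,\dots,X_m$ as before. In each $I_i$, independently choose a uniform position and overwrite it with $\ba$. Then run the algorithm.

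\begin{theorem}[Hiding a frequent element]\label{thm:hide}
For every integer $1\le k\le m/2$, there are disjoint intervals $I_1,\dots,I_k$ such that the laws of $(\ba,\Pi_{\le m},M_m)$ in the uniform and planted experiments have total variation distance
\[
O\left(\sqrt{sk^2/m+\delta k}\right).
\]
\end{theorem}
\begin{proof}
Let $L$ be the largest power of two with $2kL\le m$, so $L>m/(4k)$. For a shift $z\in\{0,\dots,L-1\}$, put $I_i=(z+(i-1)L,\,z+iL]$ for $i\in[k]$. Different pairs $(z,i)$ give different intervals in $(0,m]$. By Lemma~\ref{lem:potential}, some shift has $\sum_i\phi_{I_i}=O((s+\delta L)m/L)$. Fix it and let $x_i=G_{I_i}(\ba)/L$. Since $\Phi_{\kappa L}(Lx)=L^2\Phi_\kappa(x)$ and $\Phi_\kappa(x)\ge\min(x^2,|x|)$,
\[
\rho:=\sum_{i=1}^k\E\min(x_i^2,|x_i|)\le\frac1L\sum_{i=1}^k\phi_{I_i}=O(sk^2/m+\delta k).
\]

The density of the planted experiment with respect to the uniform one is $\prod_i(1+D_{I_i}(\ba)/L)$. Reveal $\ba$, $\Pi$, $M_m$ and the states at the endpoints of all $I_i$. By Lemma~\ref{lem:markov}, the blocks $X_{I_i}$ are conditionally independent given these variables, and $D_{I_i}(\ba)$ has conditional mean $G_{I_i}(\ba)$. The likelihood ratio of the revealed variables is therefore $\Lambda=\prod_i(1+x_i)$. It suffices to bound $\E(1-\Lambda)_+$.

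The $x_i$ are martingale differences. Indeed, for a bounded function $g$ of $(\ba,x_1,\dots,x_{i-1})$, we have $\E[gx_i]=\E[gD_{I_i}(\ba)]/L=0$. Put $\tilde x_i=x_i\mathbf 1_{|x_i|\le1/2}$. Then
\[
\sum_i\E\tilde x_i^2\le\rho,\qquad\sum_i\E|x_i-\tilde x_i|\le2\rho,\qquad\Pr[\exists i:\ x_i\ne\tilde x_i]\le4\rho .
\]
Center each $\tilde x_i$ by its conditional mean given the past. The centered sum has second moment at most $\rho$. The conditional means are those of $\tilde x_i-x_i$, so their absolute values have total expectation at most $2\rho$. Thus $\E|\sum_i\tilde x_i|\le\sqrt\rho+2\rho$.

If $x_i=\tilde x_i$ for all $i$, then $\ln(1+x_i)\ge x_i-x_i^2$ gives $\Lambda\ge1-|\sum_i\tilde x_i|-\sum_i\tilde x_i^2$. Altogether,
\[
\E(1-\Lambda)_+\le\min\{1,\ \sqrt\rho+7\rho\}\le8\sqrt\rho.\qedhere
\]
\end{proof}

\section{Lower Bounds for $\ell_p$ Frequency Moments and Heavy Hitters}

We now turn Theorem~\ref{thm:hide} into estimation lower bounds. The theorem reveals $\ba$ and the last secret state, so we may continue the stream in a way that depends on $\ba$.

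\subsection{Norms of Random Histograms}
Let $\mathbf e_a$ be the unit vector of $a\in[N]$.

\begin{lemma}\label{lem:norm}
Let $p\ge2$ and $m\ge N$, and let $H$ be the histogram of at most $m$ independent uniform elements of $[N]$.
\begin{enumerate}
\item $\E\|H\|_p\le p\,mN^{1/p-1}$.
\item Let $w_0\ge0$ be a fixed vector with $\|w_0\|_p\ge N^{1/p}$. Then $\Var\|w_0+H\|_p\le2^pm/N$. Adding one more uniform element raises $\E\|w_0+H\|_p$ by at most $2^{p/2}/\sqrt N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\mu=m/N\ge1$. Each coordinate satisfies $\E e^{H_a/\mu}\le\exp(\mu(e^{1/\mu}-1))\le e^{e-1}$. Since $x^p\le(p/e)^pe^x$ for $x\ge0$, we get $\E H_a^p\le(p\mu)^p$. Jensen's inequality gives the first claim.

For the second, let $w\ge w_0$ coordinatewise. By convexity,
\[
0\le\|w+\mathbf e_a\|_p-\|w\|_p\le\left(\frac{w_a+1}{\|w+\mathbf e_a\|_p}\right)^{p-1}.
\]
The ratio is at most $1$ and $2p-2\ge p$. Hence
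\[
\sum_a(\|w+\mathbf e_a\|_p-\|w\|_p)^2\le\frac{\sum_a(w_a+1)^p}{\|w\|_p^p}\le\left(1+\frac{N^{1/p}}{\|w\|_p}\right)^p\le2^p .
\]
So the increase caused by one uniform element has second moment at most $2^p/N$. This bounds its mean. It also bounds the variance, by Lemma~\ref{lem:es} with $Z^{(j)}$ equal to the norm without the $j$-th element.
\end{proof}

\subsection{$\ell_p$ Moment Estimation}

\begin{theorem}[Secret space lower bound]\label{thm:lower}
For every $p\ge2$ there is $c>0$ with the following property. Let $\varepsilon\le1$, $\delta\le1/\sqrt T$, $\eta\in[\bar n^{-1/p},1]$ and $1\le s\le c\,\bar n^{1-2/p}/\eta^2$. Suppose an $(\varepsilon,\delta)$-DP algorithm with $s$ secret bits outputs, on every stream and with probability at least $2/3$, a $(1+\eta,\gamma)$-approximation to $\|\cS\|_p^p$ at timestamp $T$. Then $\gamma>c\,\eta^{1-p}\Delta^p\ge c\,\eta\bar n$, with $\bar n$ and $\Delta$ as in~\eqref{eq:Delta}.
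\end{theorem}
\begin{proof}
The hypothesis on $s$ gives $\Delta\ge\eta\bar n^{1/p}$, which is the second inequality. We prove the first.

\xhdr{Parameters.}
Choose a small absolute constant $c_1$, then $c_2$ small in terms of $c_1$ and $p$, and finally $c$ small in terms of all three. Set
\[
m=\left\lfloor\min\left\{\frac T2,\ \frac{c_2n^{2-2/p}}{\eta^2s}\right\}\right\rfloor,\qquad N=\min(n,m),\qquad k=\left\lfloor c_1\sqrt{m/s}\right\rfloor,\qquad R=\left\lfloor\frac k{100\eta}\right\rfloor .
\]
The second term in the minimum is at least $(c_2/c)n\ge n$. So $N=\min(n,\lfloor T/2\rfloor)\ge\bar n/3$. Since $\eta\ge\bar n^{-1/p}$, we have $1\le s\le c\bar n\le3cN$. For small $c$ it follows that
\begin{equation}\label{eq:par1}
k\ge\frac{c_1}2\sqrt{m/s}=\Omega(\Delta),\qquad\frac{2^{p/2}}{\sqrt N}\le\frac1{100},\qquad10\cdot2^{p/2}\sqrt{m/N}\le\frac k{100},
\end{equation}
where the constant in $\Omega(\Delta)$ depends only on $c_1$ and $c_2$.

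Next, $\eta^2sm\le c_2N^{2-2/p}$. If $N=n$, this follows from the definition of $m$. If $N=m$, it follows from $\eta^2s\le c(3N)^{1-2/p}$. Hence $k/(100\eta)\ge\frac{c_1}{200\sqrt{c_2}}\,mN^{1/p-1}$, and for small $c_2$,
\begin{equation}\label{eq:par2}
R\ge\frac k{200\eta}\ge p^2mN^{1/p-1}\ge N^{1/p}.
\end{equation}
Finally $R\le\sqrt T\cdot T^{1/p}/100\le T/2$, so $m+R\le T$.

\xhdr{The two streams.}
Run the uniform or the planted experiment of Theorem~\ref{thm:hide}. Append $R$ copies of $\ba$ and pad with $\perp$ to length $T$. In both cases the final answer is the same randomized function of $(\ba,\Pi_{\le m},M_m)$. Since $sk^2/m+\delta k\le c_1^2+c_1$, the two laws of the answer are within total variation distance $0.1$ for small $c_1$.

\xhdr{Their norms.}
Let $Z_0$ and $Z_1$ be the $\ell_p$ norms of the two streams. By symmetry we may fix $\ba=a$. Let $w$ be $R\mathbf e_a$ plus the histogram of $m-k$ uniform elements, and let $\mu=\E\|w\|_p$. Lemma~\ref{lem:norm} and~\eqref{eq:par2} give $R\le\mu\le(1+1/p)R$.

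The first stream adds $k$ uniform elements to $w$. So $\E Z_0\le\mu+k/100$ by Lemma~\ref{lem:norm} and~\eqref{eq:par1}. The second adds $k\mathbf e_a$. Convexity of the norm and Jensen's inequality give
\[
\E Z_1\ge\mu+k\,\E\left(\frac{w_a}{\|w\|_p}\right)^{p-1}\ge\mu+k\left(\frac R\mu\right)^{p-1}\ge\mu+\frac ke .
\]
By Lemma~\ref{lem:norm}, \eqref{eq:par1} and Chebyshev's inequality, each $Z_i$ is within $k/100$ of its mean with probability at least $0.99$. Put $x=\mu+k/50$, so that $R\le x\le0.035\,k/\eta$. Each of the following then holds with probability at least $0.99$:
\[
Z_0\le x,\qquad\qquad Z_1\ge x+k/3\ge(1+9\eta)x .
\]

Suppose $\gamma\le\eta x^p$. With probability at least $2/3-0.01$, the answer on the first stream is at most $(1+2\eta)x^p$. With the same probability, the answer on the second is at least
\[
\frac{1+18\eta}{1+\eta}\,x^p-\eta x^p\ge(1+7\eta)x^p .
\]
A threshold test then distinguishes the answers with advantage more than $0.3$, a contradiction. So $\gamma>\eta x^p\ge\eta\,(k/(200\eta))^p$, which is at least $c\,\eta^{1-p}\Delta^p$ for small $c$.
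\end{proof}

\subsection{$\ell_p$ Heavy Hitters}

\begin{theorem}[Heavy hitters]\label{thm:hh}
For every $p>2$ there is $c>0$ with the following property. Let $\varepsilon\le1$, $\delta\le1/\sqrt T$ and $1\le s\le c\,\bar n^{1-2/p}$. Suppose an $(\varepsilon,\delta)$-DP algorithm with $s$ secret bits outputs at timestamp $T$, on every stream and with probability at least $2/3$, a set $H$ and estimates $\hat f$ such that
\begin{enumerate}
\item $\hat f(a)\in[f_a/2,\,3f_a/2]$ for every $a\in H$;
\item $H$ contains every $a$ with $f_a\ge\theta$ and $f_a^p\ge\|\cS\|_p^p/2$.
\end{enumerate}
Then $\theta>c\min\{\sqrt{T/s},\,n^{1-1/p}/s\}\ge c\,\bar n^{1/p}$.
\end{theorem}
\begin{proof}
Use the preceding construction with $\eta=1$, without appending the $R$ copies. In either experiment the uniform entries have expected norm at most $R/p\le k/200$. Their norm is thus at most $k/4$ with probability at least $0.98$.

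Suppose $\theta\le k$, and consider a successful run in which this norm bound holds. In the planted experiment, $\ba$ is reported with an estimate of at least $k/2$. In the uniform experiment, it is either not reported or has an estimate of at most $3k/8$. This gives advantage at least $1/3-0.04>0.1$, a contradiction. So $\theta>k$.
\end{proof}

\section{Continual Release with a Small Secret State}\label{sec:upper}

This section gives the matching algorithm. Section~\ref{sec:publish} describes what is written to the record. Section~\ref{sec:estimate} estimates the norm from the record alone, and Section~\ref{sec:together} derives the trade-off.

Let $\varepsilon\in(0,1]$, and let $\xi\in(0,0.5)$ be the failure probability. We may assume $\varepsilon\ge1/T$, since otherwise the answer $0$ has error at most $1/\varepsilon$. For a sufficiently large integer $C_p$, set
\[
\lambda=C_p\lceil\log(nT/\xi)\rceil,\qquad b=100\lambda^4/\varepsilon,\qquad\tau=\lceil77b\lambda\rceil .
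\]
A \emph{dyadic interval} has the form $(i2^r,(i+1)2^r]\subseteq(0,T]$. There are at most $\lambda$ dyadic lengths, and every interval in $(0,T]$ is a disjoint union of at most $\lambda$ dyadic intervals. An \emph{event} is a non-empty entry together with its timestamp. The ``first $K$'' or ``last $K$'' events are all the events when there are fewer than $K$.

\subsection{Writing the Record}\label{sec:publish}

\begin{algorithm}[H]
\caption{Publishing from Short Buffers}\label{alg:publish}
\KwIn{A stream $a_1,\dots,a_T$ and a buffer size $K\ge\lambda\tau$.}
Publish independent levels $h(a)\in\{0,\dots,\lambda-1\}$ for $a\in\cU$, with $\Pr[h(a)\ge j]=2^{-j}$.\\
Let $\cS_j$ be the input with every element of level less than $j$ replaced by $\perp$.\\
Let $c_{j,l}(t)$ count the elements occurring exactly $l$ times among the first $K$ events of $\cS_j$ in $(0,t]$.\\
\For{each timestamp $v$, each dyadic interval $I=(u,v]$ and each $j\in\{0,\dots,\lambda-1\}$}{
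Publish the following, with independent noise on every number.\\
(a) The number of events of $\cS_j$ in $I$, plus $\lap(b)$.\\
(b) For $a\in\cU$ and $r\in\{0,\dots,\lambda\}$: the frequency of $a$ among the last $K$ events of $\cS_j$ in $I$, plus $\lap(b)$.\\
(c) For $l\in[\tau]$: the increment $c_{j,l}(v)-c_{j,l}(u)$, plus $\lap(b\tau)$.
}
\end{algorithm}

The \emph{variation} of a vector sequence $g(0),\dots,g(T)$ is $\sum_t\|g(t)-g(t-1)\|_1$.

\begin{lemma}[Low frequency counters]\label{lem:counters}
For each $j$, the vector $c_j(t)=(c_{j,l}(t))_{l\in[\tau]}$ has the following properties.
\begin{enumerate}
\item It can be computed online from $O(K)$ stored events.
\item If $\cS_j$ has at most $K$ events in $(0,t]$, then $c_{j,l}(t)=|\{a:h(a)\ge j,\ f_a=l\}|$.
\item For neighboring inputs and fixed $h$, the difference $c_j-c'_j$ has variation at most $80\tau$.
\end{enumerate}
\end{lemma}
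\begin{proof}
The first two properties are immediate. Changing one entry removes at most one event from the first $K$ and adds at most one. So at most two elements have different histories. Each element contributes to $c_j$ an indicator vector whose variation is at most $2\tau$. The difference has variation at most $8\tau$. We state the weaker bound for use in Section~\ref{sec:window}.
\end{proof}

\begin{lemma}[DP guarantee and space]\label{lem:dp}
Algorithm~\ref{alg:publish} is $(\varepsilon/\lambda)$-DP and uses $O(K\lambda^2)$ secret bits.
\end{lemma}
\begin{proof}
Fix $h$, a level and a dyadic length, and change one entry. Before noise, the numbers in (a) change by at most $1$ in total. In (b) only one interval is affected, and its last $K$ events change by at most one removal and one addition. The total change is at most $2(\lambda+1)$. In (c) it is at most $80\tau$, by Lemma~\ref{lem:counters}. Summing over levels and lengths, the privacy loss is at most $\lambda^2(2\lambda+83)/b\le\varepsilon/\lambda$.

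For each level, store the last $K$ events and the events of Lemma~\ref{lem:counters}. For each unfinished dyadic interval, also store its event count and the vector $c_j(u)$. This is $O(K+\lambda\tau)=O(K)$ numbers of $O(\lambda)$ bits per level. The function $h$ is read from the record.
\end{proof}

\subsection{Estimating the Norm from the Record}\label{sec:estimate}

\begin{algorithm}[H]
\caption{Estimation at Timestamp $t$}\label{alg:estimate}
\KwIn{The record of Algorithm~\ref{alg:publish} up to timestamp $t$.}
Partition $(0,t]$ into a family $\mathcal P$ of at most $\lambda$ dyadic intervals.\\
Let $\hat m$ be $b\lambda^2$ plus the sum of the level-$0$ counts (a) over $\mathcal P$.\\
Let $J\ge0$ be the least integer with $100\lambda\hat m\le2^JK$. If $J\ge\lambda$, return $0$.\\
\For{$j=0,\dots,J$}{
Set $q_j=3\lambda2^{J-j}$ and $\sigma_j=7b\lambda2^{(J-j)/2}$.\\
Starting from $\mathcal P$, repeatedly halve each non-singleton interval whose level-$j$ count (a) exceeds $3K/4$. If the resulting partition $\mathcal P_j$ has more than $q_j$ intervals, return $0$.\\
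For each $a,r$, let $y_{a,j,r}$ be the sum of the numbers (b) over $\mathcal P_j$, plus $q_j-|\mathcal P_j|$ fresh $\lap(b)$ variables.
}
\For{$a\in\cU$}{
Find the least $j\le\min(h(a),J)$ with $y:=y_{a,j,0}\ge10\sigma_j$. If there is none, set $Y_a=0$.\\
Otherwise set $Y_a=2^j\sum_{d=0}^{\lambda}\binom pd\,y^{p-d}\prod_{r=1}^d(y_{a,j,r}-y)$.
}
For $l\in[\tau]$, let $\hat c_l$ sum the level-$J$ numbers (c) over at most $\lambda$ dyadic intervals partitioning $(0,t]$.\\
Set $\hat F=\sum_aY_a+2^J\sum_{l=1}^\tau(l^p-\varphi(l))\,\hat c_l$, with $\varphi$ defined below. Return $(\hat F_+)^{1/p}$.
\end{algorithm}

To define $\varphi$, consider the following \emph{ideal experiment} for a given $J$. Draw $h$ as above. Independently, for all $a$, $j\le J$ and $r$, let $Z_{a,j,r}$ be a sum of $q_j$ independent $\lap(b)$ variables, conditioned on $|Z_{a,j,r}|\le\sigma_j$. Put $y_{a,j,r}=f_a+Z_{a,j,r}$ and compute $Y_a$ as in Algorithm~\ref{alg:estimate}. Let $\varphi(x)$ be the mean of $Y_a$ when $f_a=x$. This function depends only on $J$ and public parameters.

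\begin{lemma}[One element]\label{lem:one}
In the ideal experiment with $f_a=x$, we have $|\varphi(x)|=O(x^p)$ and $\Var(Y_a)=O(\sigma_0^2x^{2p-2})$. If $x>\tau$, then $|\varphi(x)-x^p|=O(10^{-\lambda}x^p)$.
\end{lemma}
\begin{proof}
Let $j$ be the least index in $\{0,\dots,J\}$ with $y=y_{a,j,0}\ge10\sigma_j$, ignoring $h$. If none exists, then $Y_a=0$. This always happens when $x=0$. Otherwise $Y_a=2^j\,\mathbf 1_{h(a)\ge j}\,U$, where $U$ is the sum over $d$ in Algorithm~\ref{alg:estimate}. Given the noise, the factor $2^j\mathbf 1_{h(a)\ge j}$ has mean $1$ and second moment $2^j$.

When $j$ exists, we have $|x-y|\le\sigma_j\le y/10$ and $|y_{a,j,r}-y|\le2\sigma_j\le y/5$. The coefficients $\binom pd$ are bounded in terms of $p$. Summing a geometric series gives
\[
|U-x^p|=O(\sigma_jx^{p-1}),\qquad|U|=O(x^p).
\]
This proves the bound on $|\varphi(x)|$.

Given $j$ and $y$, the variables $y_{a,j,r}$ with $r\ge1$ are independent and have mean $x$. The conditional mean of $U$ is therefore $\sum_{d\le\lambda}\binom pdy^{p-d}(x-y)^d$. By the binomial series, it differs from $x^p$ by $O(10^{-\lambda}x^p)$. If $x>\tau\ge11\sigma_J$, then $j$ always exists, and the last claim follows.

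It remains to bound the variance. If $x\ge11\sigma_0$, then $j=0$ and $|Y_a-x^p|=O(\sigma_0x^{p-1})$. Suppose $x<11\sigma_0$. If $j\ge1$, the test failed at $j-1$, so $x<11\sigma_{j-1}$. Thus $2^j\le242\,\sigma_0^2/x^2$ whenever $j$ exists, and $\E Y_a^2=O(\sigma_0^2x^{2p-2})$.
\end{proof}

\begin{lemma}[Accuracy at one timestamp]\label{lem:acc}
Fix $t$ and let $m=\|\cS\|_1$. With probability at least $0.9$, Algorithm~\ref{alg:estimate} estimates $\|\cS\|_p$ with additive error $(1+\sqrt{m/K})\cdot\poly(\lambda/\varepsilon)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:tail}, with probability at least $0.99$, all noise in (a) is at most $b\lambda\le K/4$ in absolute value, and all noise in (c) is at most $b\tau\lambda$. Fix such noise values. They are independent of $h$, and they determine $\hat m$ and $J$ because level $0$ contains every event. We have $m\le\hat m\le m+K$. Hence $2^J\le200\lambda(1+m/K)$, and in particular $J<\lambda$.

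\xhdr{The partitions.}
Let $m_j$ be the number of events of $\cS_j$ in $(0,t]$. Let $\mathcal E$ be the event that $m_j\le100\lambda m2^{-j}$ for all $j\le J$. By Markov's inequality $\Pr[\mathcal E]\ge0.99$, and on $\mathcal E$ we have $m_j\le2^{J-j}K$.

An interval that is halved at level $j$ contains at least $K/2$ events. On $\mathcal E$, at most $2\cdot2^{J-j}$ intervals of each length are halved, so $|\mathcal P_j|\le\lambda+2\lambda2^{J-j}\le q_j$. Every interval of $\mathcal P_j$ contains at most $K$ events, so (b) omits none of them. For $h(a)\ge j$ we obtain $y_{a,j,r}=f_a+Z_{a,j,r}$, where $Z_{a,j,r}$ is the sum of the $q_j$ noise terms.

Given any $h$ in $\mathcal E$, these sums are independent, and their laws do not depend on $h$. Outside $\mathcal E$, define them by fresh draws. They are then independent of $h$. By Lemma~\ref{lem:tail}, all satisfy $|Z_{a,j,r}|\le\sigma_j$ with probability at least $0.99$. So the law of $(h,Z)$ is within total variation distance $0.01$ of the ideal experiment.

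\xhdr{Sampling error.}
In the ideal experiment, consider
\[
F'=\sum_aY_a+2^J\sum_{a:\,1\le f_a\le\tau}\mathbf 1_{h(a)\ge J}\,(f_a^p-\varphi(f_a)).
\]
The second sum cancels the bias of all frequencies up to $\tau$. By Lemma~\ref{lem:one}, $|\E F'-\|\cS\|_p^p|=O(10^{-\lambda}T^p)\le1$.

Each of the two sums has independent terms. The first has variance $O(\sigma_0^2\sum_af_a^{2p-2})$. The second has variance $O(2^J\tau^2\sum_af_a^{2p-2})$, and $2^J\tau^2=O(\sigma_0^2)$. Since $2p-2\ge p$, we have $\sum_af_a^{2p-2}\le\|\cS\|_p^{2p-2}$. Write $x=\|\cS\|_p$. By Chebyshev's inequality, $|F'-x^p|\le1+O(\sigma_0x^{p-1})$ with probability at least $0.98$.

\xhdr{Counter noise.}
On $\mathcal E$ we have $m_J\le K$, so the counters $c_{J,l}(t)$ are exact by Lemma~\ref{lem:counters}. Each $\hat c_l$ has error at most $b\tau\lambda^2\le\tau^3$. Therefore
\[
|\hat F-F'|=O(2^J\tau^{p+4})=O(\sigma_0^2\tau^{p+2})=O((\sigma_0\tau^2)^p).
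\]

Altogether, with probability at least $0.9$, we have $|\hat F-x^p|\le\rho x^{p-1}+\rho^p$ for some $\rho=O(\sigma_0\tau^2)$. Since $p\ge2$, this implies $\hat F\le(x+\rho)^p$. If $x>2\rho$, it also implies $\hat F\ge x^p(1-2\rho/x)\ge(x-2\rho)^p$. The output is thus within $2\rho$ of $x$. The bound on $2^J$ completes the proof.
\end{proof}

\subsection{Combining the Bounds}\label{sec:together}

\begin{theorem}[Continual release with $s$ secret bits]\label{thm:upper}
Fix $p\ge2$, and let $\varepsilon\in(0,1]$ and $\xi\in(0,0.5)$. There is $P=\poly(\log(nT/\xi)/\varepsilon)$ such that, for every $s\ge P$, some $\varepsilon$-DP algorithm with $s$ secret bits has the following guarantee. With probability at least $1-\xi$, its output at every timestamp is non-negative and within
\[
P\cdot\left(1+\sqrt{\|\cS\|_1/s}\right)
\]
of $\|\cS\|_p$.
\end{theorem}
\begin{proof}
Run $\lambda$ independent copies of Algorithms~\ref{alg:publish} and~\ref{alg:estimate} with $K=\Theta(s/\lambda^3)$, and report the median. For large enough $P$ we have $K\ge\lambda\tau$. Algorithm~\ref{alg:estimate} is post-processing and keeps no secret state, so Lemma~\ref{lem:dp} gives the privacy and space bounds. By Lemma~\ref{lem:acc} and Hoeffding's inequality, the median fails at a given timestamp with probability at most $e^{-0.32\lambda}\le\xi/T$. Take a union bound.
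\end{proof}

\begin{corollary}[Trade-off between secret space and error]\label{cor:tradeoff}
Fix $p\ge2$, and let $\varepsilon\in(0,1]$ and $\eta\in[\bar n^{-1/p},1]$. Let $\gamma^*$ be the infimum of all $\gamma$ for which some $\varepsilon$-DP algorithm with $s$ secret bits outputs a $(1+\eta,\gamma)$-approximation to $\|\cS\|_p^p$ at all timestamps with probability at least $0.9$. With $c$ from Theorem~\ref{thm:lower}, there is $Q=\poly(\log(nT)/\varepsilon)$ such that:
\begin{enumerate}
\item If $Q\le s\le c\,\bar n^{1-2/p}/\eta^2$, then $c\,\eta^{1-p}\Delta^p\le\gamma^*\le Q^p\eta^{1-p}\Delta^p$.
\item If $s\ge Q\,\bar n^{1-2/p}/\eta^2$, then $\gamma^*\le Q^p\eta^{1-p}$.
\end{enumerate}
The same holds for $(\varepsilon,\delta)$-DP with $\delta\le1/\sqrt T$.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bounds, output the $p$-th power of the estimate in Theorem~\ref{thm:upper}, with $\xi=0.1$. Write $x=\|\cS\|_p$, $m=\|\cS\|_1$ and $E=P(1+\sqrt{m/s})$.

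If $E\le\eta x/(4p)$, the output is within a factor $1+\eta$ of $x^p$. Otherwise its error is at most $pE(x+E)^{p-1}=O(\eta^{1-p}E^p)$, and we bound $E$. If $m\le s$, then $E\le2P$. If $m>s$, then
\[
x<8pP\sqrt{m/s}\,/\eta .
\]
Combining this with $m\le n^{1-1/p}x$ gives $\sqrt{m/s}\le8pP\,n^{1-1/p}/(\eta s)$. As $m\le T$, we get $E=O(P^2\Delta)$. Combining it instead with $m\le\|\cS\|_2^2\le\bar n^{1-2/p}x^2$ gives $s<(8pP)^2\,\bar n^{1-2/p}/\eta^2$.

Take $Q$ to be a large constant times $P^2$. In the first regime $\Delta\ge1$, so $E=O(P^2\Delta)$ in both cases. In the second regime the case $m>s$ cannot occur.
\end{proof}

\section{Extension to Sliding Windows}\label{sec:window}

Let $2\le W\le T$. From now on $\cS$ and $f_a$ refer to the window $(\max(0,t-W),t]$. Releases (a) and (b) of Algorithm~\ref{alg:publish} already support arbitrary intervals, so only the low frequency counters need to change.

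For the block $(iW,(i+1)W]$, retain the first $K$ events of $\cS_j$ in this block and the last $K$ events in the preceding block, if there is one. For $t$ in the block, let $c_{j,l}(t)$ count the elements that occur exactly $l$ times among the retained events in the window. Set $c_{j,l}(0)=0$.

\begin{lemma}\label{lem:window}
These counters satisfy Lemma~\ref{lem:counters}, with the window in place of $(0,t]$.
\end{lemma}
\begin{proof}
The first property is immediate. The window consists of a suffix of the preceding block and a prefix of the current one. If it has at most $K$ events, all are retained, which gives the second property.

For the third, fix a block and an element. During the block, the retained frequency of the element is $g(t)+g'(t)$, where $g\ge0$ is non-increasing and $g'\ge0$ is non-decreasing. Its contribution to $c_j(t)$ depends only on $\min(g(t),\tau+1)$ and $\min(g'(t),\tau+1)$, so it changes at most $2\tau+2$ times. Extended by zero outside the block, this contribution has variation at most $4\tau+6\le10\tau$.

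One changed entry affects the retained events of at most two blocks, and at most two elements in each. Counting both versions of these four contributions bounds the variation of the difference by $80\tau$.
\end{proof}

\begin{corollary}[Sliding windows]\label{cor:window}
Theorems~\ref{thm:lower}, \ref{thm:hh} and~\ref{thm:upper} and Corollary~\ref{cor:tradeoff} hold in the sliding window model. Here $W$ replaces $T$ in $\bar n$, in the error bounds and in the condition on $\delta$, while $P$ and $Q$ keep their logarithmic dependence on $T$. The lower bounds need accuracy only at timestamp $W$.
\end{corollary}
\begin{proof}
On its first $W$ timestamps, a sliding window algorithm is a streaming algorithm with horizon $W$. This gives the lower bounds.

For the upper bounds, use the counters of Lemma~\ref{lem:window}, and let $\mathcal P$ in Algorithm~\ref{alg:estimate} partition the window. The values $\hat c_l$ are still sums of increments over $(0,t]$. The proofs in Section~\ref{sec:upper} use the counters only through Lemma~\ref{lem:counters}. They apply unchanged when $m$ and $m_j$ count events in the window, and now $m\le W$.
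\end{proof}

\end{document}
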